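# Sharp Individual Calibration with Randomly Shifted Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster is individually calibrated if, for every input, the label falls below the predicted $c$-quantile with probability $c$. Randomized forecasters can come arbitrarily close to this by being uninformative. We determine what they can achieve when they must also be sharp. In every model closed under adding noise to the label, calibrating with randomization of size $w$ is as hard as estimating the conditional distribution blurred at scale $w$, up to factors of 4. A deterministic forecast plus a random shift is therefore near optimal in all such models.

We then compute the trade-off when each individual follows their own $\beta$-smooth response curve in $d$ dimensions. With $n$ samples and excess continuous ranked probability score $\Delta$, the minimax individual calibration error is of order
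$$n^{-\beta/(2\beta+d)}+n^{-1/2}\Delta^{-(d-1)/4}.$$
Deterministic forecasters cannot beat $n^{-1/(d+1)}$, even for affine curves. Randomization thus calibrates the whole predictive distribution at the rate of mean regression, with forecasts that still converge to the truth.

## 1 Introduction

When a probability forecast is used to approve a loan or choose a treatment, it should be reliable for the person concerned. A deterministic forecaster is calibrated at an input $x$ only if it reports the true distribution of the label given $x$. It therefore inherits the full difficulty of estimating that distribution.

Zhao, Ma and Ermon (2020) proposed to randomize the forecast, so that the predicted quantiles land above the label with the right probability. They also noticed that an extremely wide random forecast does this without any data. Their experiments show a trade-off between individual calibration and sharpness, and they left its theoretical characterization open. Without one, it is unclear whether randomization makes calibration easier for forecasts that anyone would want to use.

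We show that it does, and by how much. Shifting a forecast by random noise has the same effect on calibration as adding noise to the label. A shifted forecaster therefore needs to learn only a *blurred* conditional distribution. Our key observation is a converse: every well calibrated forecaster, however it randomizes, can be turned into an estimator of a blurred distribution. The two reductions identify the trade-off with no smoothness or complexity assumptions (Theorem 1). A second equivalence covers sharpness measured by log likelihood (Theorem 2).

We give two applications. In the first, people with the same features respond to them differently. We find the minimax trade-off in this model up to constant factors (Theorem 3 and Table 1). For example, when $d=\beta=10$, calibration error $\epsilon$ takes order $\epsilon^{-11}$ samples deterministically. It takes order $\epsilon^{-3}$ with randomization, and the loss of sharpness tends to zero. The second application is fairness, where we obtain guarantees for adversarially chosen groups and show that a polynomial gap remains on average over individuals (Theorem 4).

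| Forecaster | Samples for individual calibration error $\epsilon$ |
|---|---|
| Deterministic | $\epsilon^{-(2+d/\beta)}+\epsilon^{-(d+1)}$ |
| Randomized, with excess score $\Delta\gtrsim\epsilon^2$ | $\epsilon^{-(2+d/\beta)}+\epsilon^{-2}\Delta^{-(d-1)/2}$ |

*Table 1: Sample sizes that are necessary and sufficient, up to constants, for small $\epsilon$ and $\Delta$ in the model of Section 5. The first term is the usual cost of estimating a $\beta$-smooth mean.*

## 2 Preliminary: Forecaster, Calibration and Sharpness

### 2.1 Notation

Norms $\|\cdot\|_p$ are taken with respect to Lebesgue measure. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the parameters $d,\beta,L$ of Section 5.

### 2.2 Problem Setup

A data distribution $P$ consists of a law for the input $X$ and, for each $x$, a CDF $F_x$ for the real label $Y$. A **forecast** is a continuous CDF on $\mathbb R$. A **randomized forecaster** outputs a forecast $H[x]$ that depends measurably on $x$ and on a fresh random seed, independent of the label.

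A **learner** maps $n$ i.i.d. samples to a forecaster. It may use randomness during training. We call it deterministic if the trained forecaster ignores its seed.

### 2.3 Individual Calibration

**Definition 1.** For a random forecast $H$ and an independent label $Y\sim F$, let
$$\mathrm{err}_1(H;F)=\int_0^1\big|\Pr[H(Y)\le c]-c\big|\,dc,\qquad \mathrm{err}_\infty(H;F)=\sup_{0<c<1}\big|\Pr[H(Y)\le c]-c\big|.$$

The quantity $\mathrm{err}_1(H[x];F_x)$ is the individual calibration error of Zhao et al. (2020). It is the Wasserstein-1 distance from the law of $H[x](Y)$ to the uniform law.

These probabilities are over the label and the seed only. Expectations over training are taken afterwards, outside the absolute value, so errors on different training sets cannot cancel.

Write $Q_c=\max\{y:H(y)\le c\}$ for the predicted $c$-quantile. Then
$$\Pr[H(Y)\le c]=\mathbb E\,F(Q_c).\tag{1}$$

### 2.4 Sharpness

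**Definition 2.** The *excess CRPS* and the *jitter* of a random forecast are
$$\mathrm{exc}(H;F)=\mathbb E\|H-F\|_2^2,\qquad \mathrm{jit}(H)=\sup_{0<c<1}\ \inf_{m\in\mathbb R}\mathbb E|Q_c-m|.$$

The first is the amount by which $H$ loses to the true distribution under the continuous ranked probability score (Gneiting and Raftery, 2007). The second measures how far the seed moves the quantiles. If each predicted quantile is within $J$ of the true one in expectation, the jitter is at most $J$. Lower bounds in terms of jitter therefore apply to every forecast that is sharp in this sense.

## 3 Impossibility Results for Sharp Forecasters

A random forecast can be calibrated for many distributions at once. The following proposition shows that if the forecast is sharp, these distributions can differ only by fast oscillations. All proofs are in Appendix A.

**Proposition 1.** Let $F,\tilde F$ have densities $p,\tilde p$. For every random forecast $H$,
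$$\|F-\tilde F\|_\infty\le \mathrm{err}_\infty(H;F)+\mathrm{err}_\infty(H;\tilde F)+2\,\mathrm{jit}(H)\,\|p-\tilde p\|_\infty,\tag{2}$$
$$\int|F-\tilde F|\,dF\le \mathrm{err}_1(H;F)+\mathrm{err}_1(H;\tilde F)+\sqrt{\mathrm{exc}(H;F)}\,\|p-\tilde p\|_2.\tag{3}$$

If $F-\tilde F$ oscillates at scale $w$, its derivative is about $1/w$ times as large. The last term of (2) can then account for the left side only when the jitter is at least of order $w$.

## 4 Individual Calibration with Randomly Shifted Forecasts

### 4.1 The Shifted Forecaster

Let $Z$ have density proportional to $(\sin(z/4)/z)^4$, the classical Jackson kernel. It is symmetric, $\mathbb EZ^2=12$, and its characteristic function vanishes outside $[-1,1]$. For $Y\sim F$ independent of $Z$, let $F^w$ be the CDF of $Y+wZ$. We call it $F$ **blurred at scale $w$**.

Given a deterministic forecast $G$, we draw $Z$ from the seed and report
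$$H(y)=G(y+wZ).\tag{4}$$

**Proposition 2.** The forecast (4) satisfies $\mathrm{jit}(H)\le4w$ and $\mathrm{err}_\infty(H;F)\le\|G-F^w\|_\infty$ for every $F$. If $F$ has a density bounded by $L$, then also
$$\mathrm{err}_1(H;F)\le\sqrt L\,\|G-F^w\|_2,\qquad \mathrm{exc}(H;F)\le2\|G-F^w\|_2^2+48Lw^2.$$

The difference between $F^w$ and $F$ costs sharpness, but it does not appear in the calibration error.

### 4.2 Optimality of Random Shifts

Let $\mathcal P$ be a set of data distributions on any input space. It is **closed under noise** if replacing every $F_x$ by $F_x^w$ maps $\mathcal P$ into itself for all $w>0$. Examples include:

- regression over any function class with arbitrary mean-zero errors;
- models in which $x\mapsto F_x(y)$ lies in a fixed Hölder ball for every $y$;
- random coefficient models with an unrestricted intercept.

We compare two minimax risks:
$$\mathrm{Cal}_n(J)=\inf_H\sup_{P\in\mathcal P}\sup_x\mathbb E\,\mathrm{err}_\infty(H[x];F_x),\qquad \mathrm{Est}_n(w)=\inf_{\hat G}\sup_{P\in\mathcal P}\sup_x\mathbb E\|\hat G_x-F_x^w\|_\infty.$$
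The first infimum is over learners whose forecasts always have jitter at most $J$. The second is over possibly randomized estimators that output continuous CDFs.

**Theorem 1.** For every $\mathcal P$ closed under noise, every $n$ and every $J>0$,
$$\tfrac14\,\mathrm{Est}_n(4J)\ \le\ \mathrm{Cal}_n(J)\ \le\ \mathrm{Est}_n(J/4).$$
The upper bound is achieved by shifted forecasters. The same holds if, in both risks, $\sup_x$ is replaced by an average over a fresh input $X$.

A general forecaster can randomize the scale and shape of its forecast, in a way that adapts to the data and to $x$. Theorem 1 shows that this freedom is worth only constant factors. Shifted forecasters come within a factor 4 of the risk of any learner, using at most 16 times its jitter. The theorem also says when randomization is useful: exactly when blurring makes the conditional distribution easier to estimate.

To prove the lower bound, we add band-limited noise to the training labels before running the given learner. Differences between blurred CDFs cannot oscillate quickly. By Proposition 1, essentially only one blurred CDF is then calibrated for the learner's output, and we can recover it.

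### 4.3 Sharpness Measured by Log Likelihood

Zhao et al. (2020) train with the log likelihood. For this score there is a different reduction, to a single moment condition. It loses an additive constant, so it is most informative when the loss of sharpness is large.

In this subsection labels lie in $[0,1]$, and forecasts are absolutely continuous and may put mass outside $[0,1]$. For $F$ with density $p$, the excess negative log likelihood is $\mathrm{kl}(H;F)=\mathbb E\int p\log(p/H')$. For a deterministic forecast $G$, let $\mathrm{bias}(G;F)=|\mathbb E\,G(Y)-1/2|$.

**Theorem 2.** The following bounds hold for all $F$ simultaneously, with those on $\mathrm{kl}$ applying whenever $F$ has a density.

1. For every random forecast $H$, its mean $G=\mathbb EH$ satisfies $\mathrm{bias}(G;F)\le\mathrm{err}_1(H;F)$ and $\mathrm{kl}(G;F)\le\mathrm{kl}(H;F)$.
2. For every deterministic forecast $G$ and every $\lambda\in(0,1]$, there is an explicit random forecast $H$ with
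$$\mathrm{err}_1(H;F)=\frac\lambda3\,\mathrm{bias}(G;F),\qquad \mathrm{kl}(H;F)\le\mathrm{kl}(G;F)+\frac32+\log\frac1\lambda.$$

So one correct moment gives exact calibration at all levels, at a cost of at most $3/2$ nats.

At the other extreme, suppose we want error at most $\epsilon\le1/6$ for *every* $F$. Part 1, applied to point masses, gives $G(1)-G(0)\le2\epsilon$. Jensen's inequality then gives $\mathrm{kl}(H;F)\ge\log\frac1{2\epsilon}$. Part 2 with $\lambda=6\epsilon$ meets the requirement from any base forecast, and adds at most $\log\frac1{2\epsilon}+0.41$. This determines the price of assumption-free individual calibration to within $0.41$ nats.

## 5 Application I: Hidden Heterogeneity

Patients with the same recorded features may have different dose-response curves. We model this by letting each individual draw an unobserved curve.

**Definition 3.** Fix integers $d,\beta\ge1$ and a number $L\ge3$. The model $\mathcal M$ contains all distributions with the following properties.

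- $X$ has an unknown density on $[-1,1]^d$ with values in $[2^{-d}/L,\ 2^{-d}L]$.
- $Y=f(X)$ for a random $C^\beta$ function $f$ independent of $X$. Almost surely, $f$ and its partial derivatives of order at most $\beta$ are bounded by $L$.
- For every $x$, the law $F_x$ of $f(x)$ has a density bounded by $L$.

The law of $f$ is otherwise arbitrary. Affine curves give the random coefficient regression model (Beran and Hall, 1992).

We forecast for individuals in the inner cube $I=[-\frac12,\frac12]^d$. The *error* and the *excess CRPS* of a learner are
$$\sup_{P\in\mathcal M,\,x\in I}\mathbb E\,\mathrm{err}_1(H[x];F_x)\qquad\text{and}\qquad\sup_{P\in\mathcal M,\,x\in I}\mathbb E\,\mathrm{exc}(H[x];F_x).$$
Let $\rho_n=n^{-\beta/(2\beta+d)}$ be the rate of mean regression (Stone, 1980), and let $r_n=\rho_n+n^{-1/(d+1)}$.

**Theorem 3.** There are constants $C\ge1$ and $\Delta_0>0$, depending only on $d,\beta,L$, such that the following hold for all large $n$.

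1. The optimal error among deterministic learners is $\asymp r_n$.
2. For $Cr_n^2\le\Delta\le\Delta_0$, the optimal error among learners with excess CRPS at most $\Delta$ is
$$\asymp\ n^{-\beta/(2\beta+d)}+n^{-1/2}\Delta^{-(d-1)/4},$$
and a shifted forecaster attains it.
3. No learner has excess CRPS below $r_n^2/C$.

The lower bounds $n^{-1/(d+1)}$ and $n^{-1/2}\Delta^{-(d-1)/4}$ hold even if all curves are known to be affine.

By part 3, part 2 covers the whole trade-off for small $\Delta$, up to constants. There is a phase transition.

- If $1/\beta+1/d\ge1$, then $r_n\asymp\rho_n$, and sharp randomized forecasters have no advantage in rate.
- If $1/\beta+1/d<1$, deterministic forecasters are limited to $n^{-1/(d+1)}$. Randomized forecasters reach $\rho_n$ with excess CRPS $\Delta=n^{-2d/((d-1)(2\beta+d))}$, which tends to zero polynomially.

For affine curves we may take $\beta$ as large as we like. The sample size then falls from $\epsilon^{-(d+1)}$ to $\epsilon^{-2-\eta}$, for any fixed $\eta>0$. The dimension remains in the constants and in the speed at which sharpness improves. Part 2 shows that the latter dependence is unavoidable.

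The upper bounds combine Proposition 2 with the following estimation result.

**Proposition 3.** For $n^{-1/(d+1)}\le w\le1$, there is an estimator $\hat G_x$, which is a continuous CDF, such that for all $P\in\mathcal M$ and $x\in I$,
$$\mathbb E\|\hat G_x-F_x^w\|_2^2\lesssim\rho_n^2+w^{1-d}/n.$$

## 6 Application II: Fairness

Let $\mu$ be any test population on $I$, possibly unrelated to the training inputs. Let $S\subseteq I$ be a group with $\mu(S)\ge\delta$. It may be chosen after inspecting the trained forecaster, but before the seeds are drawn. By the triangle inequality, the calibration error of the forecasts pooled over $S$ is at most
$$\frac1\delta\int\mathrm{err}_1(H[x];F_x)\,d\mu(x).$$
The expected error on the worst such group is therefore at most of order $1/\delta$ times the rate in Theorem 3(2).

This bound uses only the average individual error, as does the probably approximate guarantee of Zhao et al. (2020) via Markov's inequality. One might suspect that randomization helps only the worst individual. It also helps on average.

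**Theorem 4.** In the error and the excess CRPS of a learner, replace the supremum over $x$ by the uniform average over $I$. Then Theorem 3(2) still holds for $\max\{Cr_n^2,\,n^{-1/(d+1)}\}\le\Delta\le\Delta_0$. Every deterministic learner has error $\gtrsim n^{-(d+3)/(4d+4)}$, even for affine curves.

For $d\ge2$ and $\beta>d(d+3)/(2d-2)$ this is again a polynomial separation.

## 7 Related Work

**Individual Calibration**: The definition and the question come from Zhao et al. (2020). Liu, Cai and Li (2023) calibrate individuals by estimating conditional quantiles, and obtain the minimax rate, up to logarithms, under a Lipschitz assumption. Their lower bound is for estimation, so it does not limit randomized forecasters. To our knowledge, Theorems 1 and 3 are the first matching bounds on the trade-off for such forecasters.

**Randomized Prediction**: Adding noise to handle atoms is a known device (Brockwell, 2007; Gupta et al., 2022), and Proposition 2 is an elementary use of it. Ciosek et al. (2026) perturb classifier scores to make calibration error easier to estimate. Goldfeld et al. (2020) show that Gaussian smoothing gives empirical measures parametric convergence rates in every dimension. Our contributions are the converse for arbitrary randomization and the minimax rates.

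For multicalibration, randomization does not improve the minimax sample complexity (Noarov and Roth, 2026). For calibrated multiaccuracy it improves the exponent from $8/3$ to $5/2$ (Lu, Noarov and Roth, 2026). Those results concern group guarantees for mean predictions.

**Conformal Prediction**: Informative conditional coverage is impossible without assumptions (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021). The assumption-free bound in Section 4.3 is a log likelihood counterpart of these results. Hore and Barber (2023) randomize in the input space to obtain local guarantees averaged over training data. Our errors are conditional on both the input and the training data.

**Techniques**: Combining (2) with Bernstein's inequality is close in spirit to recovering band-limited signals from local averages (Gröchenig, 1992). In our case the learner chooses the averages. Proposition 3 uses flat-top kernels (Politis and Romano, 1999). The lower bounds use Assouad-type priors (Tsybakov, 2009), one of which resembles the hidden direction construction of Diakonikolas, Kane and Stewart (2017). Theorem 2 uses the Farlie–Gumbel–Morgenstern copula (Nelsen, 2006).

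## 8 Conclusion and Future Work

Randomization replaces the problem of learning a conditional distribution by that of learning a blurred one. With hidden heterogeneity, this brings individual calibration down to the cost of mean regression, at a vanishing cost in sharpness.

Theorem 1 measures sharpness by jitter, and we have determined the CRPS trade-off only in the model of Section 5. A CRPS characterization for general models remains open. So do adaptation to unknown $\beta$, the rates at the boundary of the input domain, and the exact deterministic rate in Theorem 4.

## A Proofs

### A.1 Proofs for Section 3

**Proof of Proposition 1.** Write $g=F-\tilde F$.

*Inequality (2).* Let $\epsilon,\tilde\epsilon$ be the two calibration errors. We may assume $J=\mathrm{jit}(H)<\infty$. Let $m_c$ be a median of $Q_c$, so that $\mathbb E|Q_c-m_c|\le J$. Set $Q_0=m_0=-\infty$ and $Q_1=m_1=+\infty$.

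Fix $y\in\mathbb R$ and a finite grid of $[0,1]$ that contains both endpoints and has mesh at most $\eta$. There are consecutive grid points $a<b$ with $m_a\le y<m_b$. Let $Y^*$ be the point of the random interval $[Q_a,Q_b]$ nearest to $y$. Then
$$\mathbb E|Y^*-y|=\mathbb E(Q_a-y)_++\mathbb E(y-Q_b)_+\le2J.$$
By monotonicity and (1),
$$a-\epsilon\le\mathbb EF(Q_a)\le\mathbb EF(Y^*)\le\mathbb EF(Q_b)\le b+\epsilon,$$
and the same holds for $\tilde F$ with $\tilde\epsilon$. Hence $|\mathbb Eg(Y^*)|\le\eta+\epsilon+\tilde\epsilon$. Since $g$ is Lipschitz with constant $\|p-\tilde p\|_\infty$,
$$|g(y)|\le\eta+\epsilon+\tilde\epsilon+2J\|p-\tilde p\|_\infty.$$
Let $\eta\to0$.

*Inequality (3).* Define
$$U(c)=\int\Pr[H(y)\le c]\,g'(y)\,dy,\qquad U_0(c)=\int\mathbf 1\{F(y)\le c\}\,g'(y)\,dy.$$
By Definition 1, $\int_0^1|U|\le\mathrm{err}_1(H;F)+\mathrm{err}_1(H;\tilde F)$. The number $U_0(c)$ is the value of $g$ at the $c$-quantile of $F$, so $\int_0^1|U_0|=\int|g|\,dF$. Finally, $\int_0^1|\mathbf 1\{s\le c\}-\mathbf 1\{t\le c\}|\,dc=|s-t|$ for $s,t\in[0,1]$. Therefore
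$$\int_0^1|U-U_0|\le\int\mathbb E|H(y)-F(y)|\,|g'(y)|\,dy\le\sqrt{\mathrm{exc}(H;F)}\,\|g'\|_2.$$
The triangle inequality gives (3). ∎

### A.2 Proofs for Section 4

**Proof of Proposition 2.** Let $q_c$ be the $c$-quantile of $G$, so that $G(q_c)=c$. Then $Q_c=q_c-wZ$, and the jitter is at most $w\sqrt{12}\le4w$. Also $\Pr[H(Y)\le c]=F^w(q_c)$, which gives the bound on $\mathrm{err}_\infty$.

Now suppose the density is at most $L$. The variable $V=Y+wZ$ also has density at most $L$, and $F^w(V)$ is uniform. Coupling it with $H(Y)=G(V)$ gives
$$\mathrm{err}_1(H;F)\le\mathbb E|G(V)-F^w(V)|\le\sqrt L\,\|G-F^w\|_2.$$

For the excess CRPS we use the translation bound
$$\|F(\cdot+t)-F\|_2\le|t|\,\|F'\|_2\le|t|\sqrt L.\tag{5}$$
With $Z'$ an independent copy of $Z$,
$$H(y)-F(y)=(G-F^w)(y+wZ)+\mathbb E_{Z'}\big[F(y+wZ-wZ')-F(y)\big].$$
The claim follows from (5), Jensen's inequality and $\mathbb E(Z-Z')^2=24$. ∎

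**Proof of Theorem 1.** For the upper bound, apply Proposition 2 with $w=J/4$ to any estimator $\hat G_x$.

For the lower bound, put $w=4J$. We use Bernstein's inequality (Boas, 1954, Chapter 11): a bounded function $g$ whose Fourier transform is supported in $[-\tau,\tau]$ satisfies $\|g'\|_\infty\le\tau\|g\|_\infty$.

For any CDFs $F,\tilde F$, the function $F^w-\tilde F^w$ is the convolution of $F-\tilde F$ with the density of $wZ$. Bernstein's inequality applies to it with $\tau=1/w$. If $\mathrm{jit}(H)\le J$, the last term of (2) for the pair $F^w,\tilde F^w$ is thus at most half of the left side. Rearranging,
$$\|F^w-\tilde F^w\|_\infty\le2\,\mathrm{err}_\infty(H;F^w)+2\,\mathrm{err}_\infty(H;\tilde F^w).\tag{6}$$

Take any learner with jitter at most $J$. Given a sample from $P$, add an independent copy of $wZ$ to each label and run the learner, obtaining $H$. The modified sample is i.i.d. from a member of $\mathcal P$ whose conditional CDFs are $F_x^w$.

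Fix a sequence that is dense in the supremum norm among all CDFs blurred at scale $w$. For example, blur the finitely supported laws with rational atoms and weights. Let $\hat G_x$ be the first term of the sequence at which $\mathrm{err}_\infty(H[x];\cdot)$ is within $\eta$ of its infimum over the sequence.

By (1), $\mathrm{err}_\infty(H[x];\cdot)$ is 1-Lipschitz in the supremum norm. The infimum is therefore at most $\mathrm{err}_\infty(H[x];F_x^w)$, and (6) gives
$$\|\hat G_x-F_x^w\|_\infty\le4\,\mathrm{err}_\infty(H[x];F_x^w)+2\eta\qquad\text{for every }x.$$
Take expectations, then the supremum or average over $x$, then the supremum over $P$. Let $\eta\to0$. ∎

**Proof of Theorem 2.** For part 1, $\mathbb EG(Y)=\mathbb EH(Y)$, and the means of two laws differ by at most their Wasserstein-1 distance. The bound on $\mathrm{kl}$ is Jensen's inequality, since $G'=\mathbb EH'$ almost everywhere.

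For part 2, let $v(y)=\lambda(2G(y)-1)\in[-1,1]$, and let the seed $R$ be uniform on $(0,1)$. For $y\in[0,1]$, define $H(y)$ as the unique $c\in(0,1)$ with
$$c-v(y)\,c(1-c)=R.$$
This function is nondecreasing and absolutely continuous in $y$. Extend it to a CDF by interpolating linearly to $H(-1)=0$ and $H(2)=1$. Since $\Pr[H(y)\le c]=c-v(y)c(1-c)$,
$$\mathrm{err}_1(H;F)=\tfrac16|\mathbb Ev(Y)|=\tfrac\lambda3\,\mathrm{bias}(G;F).$$

For fixed $y$, the variable $H(y)$ has density $D_v(c)=1-v(1-2c)$, where $v=v(y)$. Implicit differentiation gives $H'(y)=2\lambda G'(y)\,c(1-c)/D_v(c)$ at $c=H(y)$. Wherever $G'(y)>0$,
$$\mathbb E\log\frac{G'(y)}{H'(y)}=-\log(2\lambda)-\int_0^1D_v(c)\log\big(c(1-c)\big)\,dc+\int_0^1D_v\log D_v.$$
By the symmetry $c\mapsto1-c$, the first integral equals $-2$. The second is convex and even in $v$, so it is at most its value at $v=1$, which is $\log2-\frac12$. The total is at most $\frac32+\log\frac1\lambda$. If $\mathrm{kl}(G;F)<\infty$, integrating against $F$ proves the claim. Otherwise there is nothing to prove. ∎

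### A.3 Proofs for Section 5: Upper Bounds

**Proof of Proposition 3.** Fix $x\in I$ and write $u_i=X_i-x$. We estimate the Fourier transform of the CDF, with a bandwidth in $x$ that shrinks as the frequency in $y$ grows.

*Step 1: the kernel.* Choose a real Schwartz function $K$ on $\mathbb R^d$ whose Fourier transform equals 1 on $[-L-1,L+1]^d$. Put $K_h(u)=h^{-d}K(u/h)$. Differentiating the transform shows that, for every polynomial $\pi$,
$$\int K_h(u)\,e^{i\xi\cdot u}\,\pi(u)\,du=\pi(0)\qquad\text{whenever }h|\xi|_\infty\le L.\tag{7}$$
Let $h_0=n^{-1/(2\beta+d)}$. All bandwidths below lie in $[\frac12n^{-1/(d+1)},h_0]$.

*Step 2: weights for the unknown input density.* Partition $I$ into cubes of side $s\asymp n^{-2/(2d+1)}$, and put $\ell=(2d+1)(d+1)$. Then $ns^d\asymp n^{1/(2d+1)}$ and $(s/h)^\ell\lesssim1/n$.

Call the inputs *good* if each cube $\mathcal C$ contains $O(ns^d)$ of the points $u_i$ and
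$$\sum_{u_i\in\mathcal C}\pi(u_i)^2\gtrsim ns^d\sup_{\mathcal C}\pi^2\qquad\text{for all real polynomials }\pi\text{ of degree}<\ell.$$
In a monomial basis rescaled to $\mathcal C$, the Gram matrix of this quadratic form has fixed size, and its expectation has all eigenvalues $\asymp ns^d$. Its entries are sums of independent bounded variables with total variance $O(ns^d)$. By Bernstein's concentration inequality and a union bound, the inputs are good except with probability $O(s^{-d}e^{-c_0ns^d})=O(1/n)$, for a constant $c_0>0$.

Suppose the inputs are good, and let $m_{\mathcal C}=\int_{\mathcal C}|K_h|$. On polynomials of degree less than $\ell$, with the Euclidean norm of $(\pi(u_i))_{u_i\in\mathcal C}$, the functional $\pi\mapsto\int_{\mathcal C}K_h\pi$ has norm $O(m_{\mathcal C}/\sqrt{ns^d})$. So there are weights $W_i^h$, depending only on the inputs, such that
$$\sum_{u_i\in\mathcal C}W_i^h\pi(u_i)=\int_{\mathcal C}K_h\pi,\qquad\sum_{u_i\in\mathcal C}(W_i^h)^2\lesssim\frac{m_{\mathcal C}^2}{ns^d},\qquad\sum_{u_i\in\mathcal C}|W_i^h|\lesssim m_{\mathcal C}.\tag{8}$$
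The third bound follows from the second by Cauchy–Schwarz. Set $W_i^h=0$ when $u_i\notin I$. Summing over cubes, and using $m_{\mathcal C}^2\le s^d\int_{\mathcal C}K_h^2$ and $s\lesssim h$,
$$\sum_i(W_i^h)^2\lesssim\frac1{nh^d},\qquad\sum_i|W_i^h|\,|u_i|^\beta\lesssim h^\beta.\tag{9}$$

*Step 3: the estimator.* Let $e_\omega(y)=\int_0^ye^{i\omega t}dt$. The function $S_x(t)=\mathbf 1\{t\ge0\}-F_x(t)$ has Fourier transform $\varphi(\omega)=\mathbb E\,e_\omega(f(x))$. Let $\Lambda_w$ and $\kappa_w$ be the CDF and density of $wZ$. Then $F_x^w=\Lambda_w-S_x*\kappa_w$.

Put $h_j=2^{-j}h_0$. Split the frequencies into blocks $\Omega_0=\{|\omega|\le1/h_0\}$ and $\Omega_j=\{1/h_{j-1}<|\omega|\le1/h_j\}$ for $j\ge1$. We use only the blocks that meet $[-1/w,1/w]$, and these have $j=0$ or $h_j>w/2$. On them, set
$$\hat\varphi(\omega)=\sum_iW_i^{h_j}e_\omega(Y_i),\qquad\omega\in\Omega_j.$$
Set $\hat\varphi=0$ elsewhere, and also whenever the inputs are not good.

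Let $\hat S$ be the inverse transform of $\hat\varphi$. Let $\hat G_x$ be the $L^2$ projection of $\Lambda_w-\hat S*\kappa_w$ onto the $L$-Lipschitz CDFs in $\Lambda_w+L^2$. This set is closed and convex, and it contains $F_x^w$. The transform of $\kappa_w$ is bounded by 1 and vanishes outside $[-1/w,1/w]$. Plancherel's identity therefore gives
$$\|\hat G_x-F_x^w\|_2^2\le\frac1{2\pi}\int_{|\omega|\le1/w}|\hat\varphi-\varphi|^2.$$
Inputs that are not good contribute $O(1/n)$ to the expectation. From now on we condition on good inputs.

*Step 4: variance.* We have $|e_\omega(Y_i)|\le\min\{L,2/|\omega|\}$. By (9), the integrated variance is $O(1/(nh_0^d))=O(\rho_n^2)$ on $\Omega_0$, and $O(h_j^{1-d}/n)$ on $\Omega_j$ for $j\ge1$. The latter terms sum to $O(w^{1-d}/n)$ if $d\ge2$. If $d=1$, they sum to $O(n^{-1}\log n)=O(\rho_n^2)$.

*Step 5: reducing the bias to polynomial curves.* Let $T(u)$ be the Taylor polynomial of degree $\beta-1$ of $u\mapsto f(x+u)$ at 0. For $u\in I$ we have $|f(x+u)-T(u)|\le b(u)$, where $b(u)=O(|u|^\beta)$ is deterministic. The CDF of $T(u)$ therefore lies between $F_{x+u}(\cdot-b(u))$ and $F_{x+u}(\cdot+b(u))$. By (5), it is within $O(|u|^\beta)$ of $F_{x+u}$ in $L^2$.

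On $\Omega_j$, the conditional mean of $\hat\varphi(\omega)$ is $\mathbb E_f\sum_iW_i^{h_j}e_\omega(f(x+u_i))$. By Plancherel, the triangle inequality and (9), replacing $f(x+u_i)$ by $T(u_i)$ changes it by $O(h_j^\beta)$ in $L^2(\Omega_j)$.

*Step 6: bias for polynomial curves.* We claim that, for almost every realization of $f$ and all $|\omega|\le1/h$,
$$\sum_iW_i^he_\omega(T(u_i))=e_\omega(f(x))+O(1/n).\tag{10}$$
Put $N=2\beta+d$, so that $h^N\le1/n$.

The derivatives of order $\ell$ of $u\mapsto e_\omega(T(u))$ are $O(h^{-\ell})$ on $I$. Expanding this function in each cube and using (8), the left side of (10) equals $\int_IK_h\,e_\omega(T)$ up to $O((s/h)^\ell)=O(1/n)$. Since $|e_\omega(T)|\le|T|$ and $K$ is Schwartz, extending the integral to $\mathbb R^d$ costs $O(h^N)$.

Write $T(u)=a+\theta\cdot u+q(u)$. Here $a=f(x)$, $|\theta|_\infty\le L$, and $q$ is a polynomial with $|q(u)|\lesssim|u|^2(1+|u|)^\beta$. Expanding in $q$,
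$$\begin{aligned}e_\omega(T(u))={}&e_\omega(a)+e^{i\omega a}\int_0^1(\theta\cdot u)\,e^{i\omega t\,\theta\cdot u}\,dt\\&+\sum_{m=1}^{N-1}\frac{(i\omega)^{m-1}}{m!}\,e^{i\omega(a+\theta\cdot u)}\,q(u)^m+O\big(|\omega|^{N-1}|q(u)|^N\big).\end{aligned}$$
Integrate against $K_h$. The first term gives $e_\omega(a)$. The second and third give zero by (7), because their polynomial factors vanish at $u=0$. The remainder gives $O(h^{1-N}h^{2N})=O(1/n)$. This proves (10).

By Steps 5 and 6, the integrated squared bias is $O\big(\sum_j(h_j^{2\beta}+n^{-2}/h_j)\big)=O(\rho_n^2)$, where the sum is over the blocks used. Together with Step 4, this proves the proposition. ∎

**Proof of the upper bounds in Theorem 3.** Apply (4) to $\hat G_x$ with $r_n\le w\le1$. By Propositions 2 and 3, the error is $O(\rho_n+n^{-1/2}w^{-(d-1)/2})$. Since $\rho_n\le w$ and $w^{d+1}\ge1/n$, the excess CRPS is at most $C_0w^2$ for a constant $C_0\ge1$. Taking $w=\sqrt{\Delta/C_0}$ proves the upper bound in part 2, for any $C\ge C_0$ and $\Delta_0\le1$.

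For part 1, report $\hat G_x$ itself with $w=n^{-1/(d+1)}$. For a deterministic forecast $G$ and continuous $F$, the monotone coupling is optimal, so
$$\mathrm{err}_1(G;F)=\int|G-F|\,dF.\tag{11}$$
The error at $x$ is thus at most $\sqrt L\,(\|\hat G_x-F_x^w\|_2+\|F_x^w-F_x\|_2)$. By Proposition 3 and (5), its expectation is $O(r_n)$. ∎

### A.4 Proofs for Section 5: Lower Bounds

All our lower bounds use families $P_\sigma$, indexed by sign vectors $\sigma$, of the following form. The input is uniform on $[-1,1]^d$. With probability $1/2$, the curve is a constant drawn uniformly from $[-3,3]$. Otherwise it is a *signal curve*, which has values in $[-3,3]$ and a law that depends on $\sigma$.

The conditional density $p_{\sigma,x}$ is then supported on $[-3,3]$ and is at least $1/12$ there. Write $F_{\sigma,x}$ for its CDF. We require that, whenever $\sigma$ and $\bar\sigma$ differ in one sign,
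$$\mathbb E_X\|p_{\sigma,X}-p_{\bar\sigma,X}\|_2^2\le\frac1{24n}.\tag{12}$$

Draw $\sigma$ uniformly and draw the data from $P_\sigma$. Then draw $\sigma'$ from the posterior, independently of $\sigma$ given the data. Let the test input $x$ be either 0 or an independent uniform point of $I$. Define
$$A=\mathbb E\|F_{\sigma,x}-F_{\sigma',x}\|_1,\qquad B=\big(\mathbb E\|p_{\sigma,x}-p_{\sigma',x}\|_2^2\big)^{1/2}.$$

**Lemma 1.** Under (12), $\Pr[\sigma_j\ne\sigma'_j]\ge1/4$ for every $j$. Suppose that, under every $P_\sigma$, a learner has expected error at most $\epsilon$ and expected excess CRPS at most $\Delta$ at this test input. Then
$$2\epsilon\ge A/12-B\sqrt\Delta\qquad\text{and}\qquad\Delta\ge A^2/24.$$
A deterministic learner satisfies $2\epsilon\ge A/12$, whatever its excess CRPS.

*Proof.* By (12) and the lower bound on the density, flipping one sign gives $\chi^2$ divergence at most $1/(2n)$ per sample. The KL divergence between the two laws of the data is then at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. By convexity, the same holds for the laws of the data given $\sigma_j=1$ and given $\sigma_j=-1$. If $\pi_j$ is the posterior probability that $\sigma_j=1$, then
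$$\Pr[\sigma_j\ne\sigma'_j]=\mathbb E\,2\pi_j(1-\pi_j)\ge\mathbb E\min\{\pi_j,1-\pi_j\}\ge1/4.$$

The pairs $(H,\sigma)$ and $(H,\sigma')$ have the same law. Apply (3) to $F_{\sigma,x}$ and $F_{\sigma',x}$, take expectations and use Cauchy–Schwarz. This gives the first inequality.

For the remaining claims, the triangle inequality gives
$$A\le2\,\mathbb E\int_{-3}^3|H[x]-F_{\sigma,x}|.$$
The right side is at most $2\sqrt{6\Delta}$ by Cauchy–Schwarz. For a deterministic learner it is at most $24\epsilon$ by (11). ∎

**Proof of the lower bounds in Theorem 3.** Below, $a\in(0,1]$ is a sufficiently small constant depending only on $d$ and $\beta$.

*Family 1: an uncertain mean.* Let $1/h\asymp n^{1/(2\beta+d)}$ be an odd integer. Partition $I$ into cubes of side $h$ with centers $x_j$, one of which is 0. Let $\chi$ be a smooth function supported in the interior of $I$ with $\chi(0)=1$. The signal curve is
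$$f(x)=V+ah^\beta\sum_j\sigma_j\,\chi\Big(\frac{x-x_j}h\Big),$$
where $V$ has the triangular density on $[-1,1]$. For small $a$, the family lies in $\mathcal M$.

The triangular density is Lipschitz, so the left side of (12) is $O(a^2h^{2\beta+d})$. Thus (12) holds for small $a$. For the same reason, $B\lesssim ah^\beta$.

The $L^1$ distance between a CDF and its translate equals the size of the translation. Lemma 1 therefore gives $A\gtrsim ah^\beta\asymp\rho_n$, for either choice of test input. It follows that $\epsilon\gtrsim\rho_n$ for deterministic learners, and for all learners when $\Delta\le\Delta_0$ with $\Delta_0$ small. It also follows that $\Delta\gtrsim\rho_n^2$.

*Family 2: fine structure visible only near one input.* Take the test input $x=0$ and an integer $1\le k\le n^{1/(d+1)}$. Let $\psi$ be the $d$-th derivative of a nonzero smooth function supported in $(0,1)$, scaled so that $|\psi|\le1$. Then $\int\psi=0$, and its Fourier transform satisfies $\int|\mathcal F\psi(\omega)|^2|\omega|^{-d}d\omega<\infty$.

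The signal curve is $f(x)=V+\theta\cdot x$. The slope $\theta$ is uniform on $[-1/d,1/d]^d$. The intercept $V$ is independent of it, with density
$$1+b\sum_{j=0}^{k-1}\sigma_j\,\psi(kv-j)\quad\text{on }[0,1],\qquad b=a\sqrt{k^{d+1}/n}\le1.$$
All curves are affine and all conditional densities are at most $13/12$, so the family lies in $\mathcal M$.

Let $\nu$ be the characteristic function of $\theta$, which is in $L^2(\mathbb R^d)$. Flipping one sign changes $p_{\sigma,x}$ by a function whose Fourier transform has modulus $(b/k)\,|\mathcal F\psi(\omega/k)|\,|\nu(\omega x)|$. Since $\int_{\mathbb R^d}|\nu(\omega x)|^2dx=|\omega|^{-d}\|\nu\|_2^2$, the left side of (12) is
$$\lesssim\frac{b^2}{k^2}\int|\mathcal F\psi(\omega/k)|^2\,|\omega|^{-d}\,d\omega\ \lesssim\ \frac{b^2}{k^{d+1}}=\frac{a^2}n.$$
So (12) holds for small $a$.

At $x=0$ the slope has no effect. Each $j$ with $\sigma_j\ne\sigma'_j$ changes the CDF only on $[j/k,(j+1)/k]$, by a fixed multiple of $b/k^2$ in $L^1$. Therefore
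$$A\gtrsim b/k\asymp n^{-1/2}k^{(d-1)/2},\qquad B\le b\le C_1kA\tag{13}$$
for a constant $C_1\ge1$.

For part 2, take $k=\lfloor1/(24C_1\sqrt\Delta)\rfloor$. This is at least 1 when $\Delta_0$ is small, and at most $n^{1/(d+1)}$ because $\Delta\ge r_n^2$. Lemma 1 gives
$$\epsilon\ge A/48\gtrsim n^{-1/2}\Delta^{-(d-1)/4}.$$

For parts 1 and 3, take $k=\lfloor n^{1/(d+1)}\rfloor$, so that $A\gtrsim n^{-1/(d+1)}$. Lemma 1 gives $\epsilon\gtrsim n^{-1/(d+1)}$ for deterministic learners, and $\Delta\gtrsim n^{-2/(d+1)}$ for all learners. Combining the two families proves the theorem. ∎

### A.5 Proofs for Section 6

**Proof of Theorem 4.** The upper bound follows from Theorem 3, and Family 1 gives the term $\rho_n$ of the lower bound. It remains to replace Family 2 by a family that is hard at a uniform point of $I$.

Take an integer $1\le k\le n^{1/(2d+2)}$. Index the signs by the $N=k^{d+1}$ pairs $(j,m)$ with $j\in\{dk+1,\dots,dk+k\}$ and $m\in\{1,\dots,k\}^d$. To draw a signal curve, choose a pair uniformly and set $f(x)=V+m\cdot x/j$, where $V$ has density
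$$\tfrac14\big(1+b\,\sigma_{j,m}\cos(2\pi jv)\big)\quad\text{on }[-2,2],\qquad b=aN/\sqrt n\le1.$$
Since $|m\cdot x/j|\le1$, this family of affine curves lies in $\mathcal M$. Flipping one sign changes the conditional density by at most $b/(4N)=a/(4\sqrt n)$, on an interval of length 4. So (12) holds for small $a$.

For $y\in[0,1]$ and $x\in I$,
$$g:=F_{\sigma,x}(y)-F_{\sigma',x}(y)=\frac b{8N}\sum_{j,m}(\sigma_{j,m}-\sigma'_{j,m})\,\frac{\sin\big(2\pi(jy-m\cdot x)\big)}{2\pi j}.$$
Take $(y,x)$ uniform on $[0,1]\times I$, and put $\tau=b/(k\sqrt N)=a\,n^{-1/2}k^{(d-1)/2}$.

The sines are orthogonal on $[0,1]\times I$, and each pair of signs differs with probability at least $1/4$. Hence $\mathbb Eg^2\gtrsim\tau^2$. Each of $\sigma$ and $\sigma'$ is marginally uniform. Khintchine's inequality, applied to their sums separately, gives $\mathbb Eg^4\lesssim\tau^4$. By Hölder's inequality,
$$A\ge\mathbb E|g|\ge\frac{(\mathbb Eg^2)^{3/2}}{(\mathbb Eg^4)^{1/2}}\gtrsim\tau.$$

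Let $\bar p_x$ be the average of $p_{\sigma,x}$ over $\sigma$. By independence of the prior signs,
$$B^2\le4\,\mathbb E\|p_{\sigma,x}-\bar p_x\|_2^2\lesssim b^2/N=k^2\tau^2.$$
Thus $A\gtrsim n^{-1/2}k^{(d-1)/2}$ and $B\le C_2kA$ for a constant $C_2\ge1$, as in (13).

The choice $k=\lfloor1/(24C_2\sqrt\Delta)\rfloor$ is admissible when $n^{-1/(d+1)}\le\Delta\le\Delta_0$ with $\Delta_0$ small. Lemma 1 then gives $\epsilon\gtrsim n^{-1/2}\Delta^{-(d-1)/4}$. For deterministic learners, take $k=\lfloor n^{1/(2d+2)}\rfloor$, which gives $\epsilon\gtrsim n^{-(d+3)/(4d+4)}$. ∎
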